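# How Many Local Minima Survive a Smoothing that Preserves Global Minima? Exact Asymptotics for Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lau and Kwong proposed the equation $u_t=\min\{0,\Delta u\}$ for smoothing a cost function without moving its global minima. We determine how many local minima it leaves when the cost function contains stationary Gaussian noise, in any fixed dimension $n\ge2$. The noise is assumed smooth, nondegenerate and isotropic to second order, with correlations decaying faster than $1/\log|x|$. A noisy paraboloid of curvature $\mu\to0$ has on average order $\mu^{-n}$ minima. The expected number that are never removed is asymptotic to $(\mu^{-1}\sqrt{2\log(1/\mu)})^{n-1}$, and with probability tending to one the function never becomes unimodal. For pure noise we find the exact asymptotic density of the surviving minima, which in the plane is $\log t/(4\pi t)$. For pure noise on a large torus we find the limit law of the time needed to reach unimodality. In two dimensions it is the absorption time of Kingman's coalescent.

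**Key words:** Gaussian random field, global optimization, obstacle problem, optimal stopping, smoothing method

## 1. Introduction

A smoothing method deforms a cost function $f$ until local search becomes effective. The diffusion equation method [22] uses the heat equation, which removes minima but also displaces them. Lau and Kwong [16] prevented the displacement by solving

$$u_t=\min\{0,\Delta u\},\qquad u(0,\cdot)=f. \tag{1}$$

They proved that global minima of $f$ remain global minima of $u(t,\cdot)$. They left open how effectively the other minima are removed. Their simulations suggested that a unimodal function perturbed by noise of low amplitude would eventually become unimodal.

This paper answers the question for Gaussian noise satisfying conditions (G1)–(G3) below, in each fixed dimension $n\ge2$. Put $c_n=n(2\pi(n-2)/n)^{n/2}$ for $n\ge3$.

- **A paraboloid plus noise** (Theorem 3.6). Let $\mu$ be the curvature and $\ell=\sqrt{2\log\min\{t,1/\mu\}}$. As $\mu\to0$ and $t\to\infty$, the expected number of minima is asymptotic to
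$$\frac{(\ell/\mu)^{n-1}}{1-e^{-n\mu\ell t}}.$$
The initial number has order $\mu^{-n}$, so unlimited smoothing gains only one power of $\mu$. Low amplitude of the noise does not ensure unimodality.
- **Pure noise** (Theorem 3.7). The density of minima is asymptotic to $\log t/(4\pi t)$ if $n=2$, and to $(2\log t)^{(n-2)/2}/(c_nt)$ if $n\ge3$. Up to a vanishing fraction, the survivors are the minima below an explicit level.
- **Pure noise on a torus of side $L\to\infty$** (Theorem 3.8). The rescaled times at which the last minima disappear have an explicit joint limit law. For $n=2$, the probability of unimodality at time $sL^2\log L/(2\pi)$ tends to $\prod_{j\ge1}(1-e^{-2js})^3$.

Earlier work on one-sided diffusions concerns well-posedness and convergence to an envelope; see Akagi and Kimura [1] and, for convexifying equations, Vese [26] and Carlier and Galichon [8]. The critical points of the unsmoothed noisy paraboloid were counted by Fyodorov [12]. Le Doussal and Monthus [17] counted the minima left by a different decimation rule in one dimension. A lattice relative of (1) is the divisible sandpile. Its explosion from random initial masses was proved in [18], and growth rates are studied in [5]. We know of no earlier asymptotic count of the minima that survive (1).

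Several of our tools have precedents. The correctors of Section 4 follow the homogenization of small obstacles [7, 9, 21]. There the obstacles are prescribed at a critical density, whereas here the evolution selects its own obstacles through infinitely many scales. Our limiting differential equation is the one familiar from optimal stopping of independent variables [13]. The description of high Gaussian peaks follows [3, 19, 23], and the use of Ehrhard's inequality for lower tails of convex functions is due to Paouris and Valettas [20]. The planar formulas have the same form as those for coalescing random walks [6, 10], although here the minima do not move and the evolution is deterministic.

Section 2 explains the mechanism. Section 3 states the main results and derives them from an estimate on the level of the smoothed function. That estimate is proved in Section 4. Appendix A contains the Gaussian computations.

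## 2. Heat Diffusion with Sinks

This section is heuristic and is not used in the proofs.

Think of $u$ as a temperature that may never exceed $f$. Wherever $u$ touches $f$, heat is withdrawn. After a long time $u$ is nearly constant, say $-h$, except near the few wells of $f$ that reach below this level. These wells are the surviving minima, and they act as small sinks.

For Gaussian noise such a well has width and excess depth of order $1/h$. If the wells have density $N$, the level moves at a rate $h'=\kappa N/h$, where $\kappa$ is an electrostatic capacity. Since $N$ behaves like $e^{-h^2/2}$, this gives $N'=-\kappa N^2$ and $N\approx1/(\kappa t)$.

A paraboloid supplies heat at the constant rate $n\mu$. The level stops moving once the sinks only just absorb this supply, and the remaining minima then survive forever.

## 3. Theoretical Study

### 3.1. PROBLEM FORMULATIONS

Fix $n\ge2$. Let $\Omega_L=\mathbb R^n/L\mathbb Z^n$ and $\Omega_\infty=\mathbb R^n$, and let $|x|$ be the distance to the origin. The **noise** $g$ is a centered stationary Gaussian field on $\Omega_L$ with covariance $K$. Its **jet** is $J=(g,Dg,D^2g)$. We assume the following, uniformly in $L$ when $L$ varies.

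- (G1) $K$ is bounded in $C^8$, $K(0)=1$, $D^2K(0)=-I$, and the covariance matrix of $J(0)$ has a bounded inverse.
- (G2) $\sup_{|x|\ge\delta}K(x)<1$ for every $\delta>0$.
- (G3) $K$ and its derivatives up to order four are $o(1/\log|x|)$ as $|x|\to\infty$.

An example is $K(x)=e^{-|x|^2/2}$, which arises from long series of Gaussian functions with random centers and coefficients. Its periodizations, with amplitude and length normalized, are examples on large tori. By (G1), the variables $g(x)$, $Dg(x)$ and $Z(x):=D^2g(x)+g(x)I$ are independent, and $Dg(x)$ is standard normal.

The cost function is

$$f(x)=\tfrac\mu2|x|^2-g(x),\qquad\mu\ge0,$$

with $\mu=0$ if $L<\infty$. A **minimum** means a local minimum, and a **peak** means a local maximum of $g$. Let $\mathcal M(t)$ be the set of minima of $u(t,\cdot)$, and let $M(t)$ be its cardinality. The **density** of a stationary set of points is its expected number per unit volume.

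For large $h$ define

$$N_h=\frac{h^{n-1}e^{-h^2/2}}{(2\pi)^{(n+1)/2}},\qquad
\kappa_h=\begin{cases}8\pi h^{-2},&n=2,\\ c_nh^{2-n},&n\ge3,\end{cases}\qquad
T_h=\frac1{\kappa_hN_h}.$$

Then $T_h$ is increasing, $\log T_h\sim h^2/2$, and $T_hN_h^{2/n}\to\infty$. Locally uniformly in $y$,

$$T_{h+y/h}/T_h\to e^y,\qquad N_{h+y/h}/N_h\to e^{-y}. \tag{2}$$

We also put $\varphi(a)=a_+^{n/2}/\Gamma(1+n/2)$, so that $\int\varphi(a-y)e^{-a}\,da=e^{-y}$.

The symbols $\mathbb P$ and $\mathbb E$ refer to the noise, and $\operatorname{avg}$ denotes a spatial mean. Positive constants $C,c$ may depend on $n$, on the bounds in (G1)–(G3), and on parameters held fixed.

### 3.2. THEORY OF OPTIMAL STOPPING

Let $X$ be Brownian motion with generator $\Delta$, independent of $g$, with expectation $\mathbf E_x$. The **smoothed function** is

$$u(t,x)=\inf_{\tau\le t}\mathbf E_xf(X_\tau), \tag{3}$$

where $\tau$ runs over stopping times. Almost surely $f$, $Df$ and $D^2f$ have polynomial growth. We use the following standard facts [15]. The function $u$ is continuous and satisfies the dynamic programming principle. It is optimal to stop on reaching the **contact set** $\{u=f\}$. Off this set, $u$ solves the heat equation.

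Formula (3) gives a viscosity solution of (1). It is a subsolution because $u_t\le0$ and $u_t\le\Delta u$. At a contact point $(t,x)$ we have $u(s,x)=f(x)$ for all $s\le t$, so a test function touching from below has nonnegative time derivative. Together with the heat equation off the contact set, this gives the supersolution property. Thus (3) is the solution of [16] whenever the growth conditions imposed there hold.

**LEMMA 3.1.** *Let $t>0$.*

*(i) Off the contact set, $\Delta u<0$. Every point of $\mathcal M(t)$ is a contact point and belongs to $\mathcal M(s)$ for $0\le s\le t$.*

*(ii) The function $u(t,\cdot)$ is locally semiconcave, $\Delta f\ge0$ on the contact set, and in the sense of distributions*

$$u_t=\Delta u-\Delta f\,\mathbf 1_{\{u=f\}}. \tag{4}$$

*Proof.* (i) Off the contact set, $u_t$ is a nonpositive solution of the heat equation. If it vanished at $(t,x)$, the strong maximum principle would make $u(\cdot,x)$ constant back to its last contact time. This contradicts $u(t,x)<f(x)$. Hence $\Delta u=u_t<0$ there, and minima are contact points. The last claim follows from $u(t,\cdot)\le u(s,\cdot)\le f$.

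(ii) By translation of the Brownian path, (3) is an infimum of functions of $x$ with locally uniformly bounded Hessians. This gives semiconcavity. Dynkin's formula shows that $u$ is locally Lipschitz in $t$, and that $u<f$ wherever $\Delta f<0$. Since $\Delta u\ge u_t$, semiconcavity implies that $D^2u$ is locally bounded. Finally, $u_t=0$ and $D^2u=D^2f$ almost everywhere on the contact set. □

We work with

$$v(t,x):=\tfrac\mu2|x|^2-u(t,x)=\sup_{\tau\le t}\mathbf E_x[g(X_\tau)-n\mu\tau].$$

This field is stationary in $x$, even when $\mu>0$. It is also a convex function of $g$, continuous for the norm $\sup|g|/(1+|x|)$.

Let $\Phi$ be the standard normal distribution function. Ehrhard's inequality [4, 11] states that, for a Gaussian measure $\gamma$ on a separable Banach space, $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets.

**LEMMA 3.2.** *Let $H(\omega,j)$ be continuous and jointly convex in a Gaussian element $\omega$ and a parameter $j$. Then $\Phi^{-1}(\mathbb P(H(\cdot,j)\le y))$ is concave in $(j,y)$. If $H$ has no parameter and $\mathbb E|H|\le d$, where $d>0$, then*

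$$\mathbb P(H\le-rd)\le Ce^{-cr^2}\quad(r\ge0),\qquad(\mathbb EH_-^2)^{1/2}\le Cd,$$

*with absolute constants.*

*Proof.* Apply Ehrhard's inequality to the sublevel sets. For the second claim, extrapolate by concavity from $\mathbb P(H\le2d)\ge1/2$ and $\mathbb P(H\le-4d)\le1/4$. □

### 3.3. HIGH PEAKS OF THE NOISE

Given $h$, put $G=h(g-h)$. The **mark** of a peak $x_0$ is $G(x_0)$, and its **core** is the ball $B(x_0,h^{-1}\log h)$. Fix $A\ge1$ and a radius

$$R=\varepsilon N_h^{-1/n},\qquad\text{where }\varepsilon\ge1/h\text{ and }\varepsilon\to0\text{ as }h\to\infty.$$

A peak $x_0$ is **regular** if its mark is at most $\log h$, if $\|D^2g+hI\|\le\sqrt h$ on its core, and if $G\le-A$ on the rest of $B(x_0,2R)$. It is **good** if, in addition, its mark exceeds $-A$. Good peaks are at least $2R$ apart. On the core of a good peak with mark $a$, uniformly,

$$G(x)=a-\tfrac12h^2|x-x_0|^2+o(1). \tag{5}$$

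Let $\mathcal R$ equal zero on the cores of good peaks and $(G+A)_+$ elsewhere. The next proposition is proved in Appendix A.

**PROPOSITION 3.3.** *Let $h\to\infty$ with $N_hL^n\ge1$.*

*(i) The intensity of peaks with mark $a$ is at most $CN_he^{-a}$ for all real $a$. It equals $(1+o(1))N_he^{-a}$ uniformly for $-A\le a\le\log h$. Peaks with mark above $-A$ that are not good have density $o(N_h)$.*

*(ii) Pairs of distinct good peaks with marks $a,a'$ have intensity at most $(1+o(1))N_h^2e^{-a-a'}$, uniformly.*

*(iii) Consider a ball in $\mathbb R^n$, or the whole torus, of volume $\sigma/N_h$ with $\sigma$ fixed. The marks of its peaks, in decreasing order, converge in law to the points of a Poisson process of intensity $\sigma e^{-a}\,da$.*

*(iv) For all real $b$,*

$$\mathbb E\mathbf E_x\sup_{s\le T_h}(G(X_s)-b)_+\le Ce^{-b},\qquad\text{and}\qquad\mathbb E\mathbf E_x\sup_{s\le T_h}\mathcal R(X_s)\to0.$$

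A good peak survives whenever $v$ is low on average around it.

**LEMMA 3.4.** *Let $h$ be large, let $x_0$ be a good peak with mark $a$, and let $y\ge-A$. Put $w=h(v(t,\cdot)-h)$. If*

$$4^n\operatorname*{avg}_{B(x_0,R)}(w-y)_++h\mu R|x_0|<a-y,$$

*then $u(t,\cdot)$ has a minimum in $B(x_0,R/2)$. If also $\mu=0$, then $x_0\in\mathcal M(t)$.*

*Proof.* On the annulus $R/4<|x-x_0|<R$ we have $G\le y$, so $(w-y)_+$ is subharmonic there by Lemma 3.1(i). On the sphere of radius $R/2$ it is therefore at most $4^n$ times its mean over $B(x_0,R)$. Since $w(x_0)\ge a$, the hypothesis makes $u(t,\cdot)$ strictly larger on this sphere than at $x_0$. Its least value on the enclosed ball is thus attained inside. If $\mu=0$, Lemma 3.1(i) shows that the minimizer is a peak at least as high as $x_0$, so it is $x_0$. □

### 3.4. MAIN RESULTS

With the convention $1/0=\infty$, put

$$\ell=\sqrt{2\log\min\{t,1/\mu\}},\qquad\lambda=n\mu\ell,\qquad t_*=\int_0^te^{-\lambda s}\,ds.$$

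Define the **level** $h=h(\mu,t)$ by $T_h=t_*$. Then $h\sim\ell$ as $t\to\infty$ and $\mu\to0$. Multiplying $\lambda$ by $1+o(1)$ multiplies $t_*$ by $1+o(1)$, uniformly in $t$. We may therefore treat $\lambda$ as constant when $t$ changes by a bounded factor.

For the torus, let $a_1>a_2>\cdots$ be a Poisson process of intensity $e^{-a}\,da$, and set

$$\Theta(y)=\int_{-\infty}^y\frac{dz}{\sum_i\varphi(a_i-z)},\qquad y<a_1.$$

Almost surely the denominator grows exponentially as $z\to-\infty$. The integral diverges at $a_1$ because $n\ge2$. Thus $\Theta$ has a continuous increasing inverse $y_*$ on $(0,\infty)$.

The main estimate is the following. Its proof occupies Section 4.

**PROPOSITION 3.5** (Level of the smoothed function).

*(a) Let $h=h(\mu,t)$. If $t\to\infty$, $\mu\to0$ and $N_hL^n\to\infty$, with $\mu=0$ and $L=\infty$ allowed, then*

$$d(t):=h\,\mathbb E|v(t,0)-h|\to0.$$

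*(b) Let $L\to\infty$ and define $h$ by $N_hL^n=1$. Couple the fields so that their ordered marks converge almost surely to $(a_i)$. Then for every $s>0$,*

$$\operatorname*{avg}_{\Omega_L}\big|h(v(sT_h,\cdot)-h)-y_*(s)\big|\to0\quad\text{in probability}.$$

Let $M(\infty)$ be the number of points that belong to $\mathcal M(t)$ for every $t$.

**THEOREM 3.6** (A paraboloid plus noise). *Let $n\ge2$ and $L=\infty$, and assume (G1)–(G3). As $\mu\downarrow0$ and $t\to\infty$, at any relative speed,*

$$\mathbb EM(t)\sim\frac{(\ell/\mu)^{n-1}}{1-e^{-n\mu\ell t}}.$$

*As $\mu\downarrow0$, the quantity $\mu^n\mathbb EM(0)$ has a finite positive limit,*

$$\mathbb EM(\infty)\sim\Big(\mu^{-1}\sqrt{2\log(1/\mu)}\Big)^{n-1},$$

*and $M(\infty)\to\infty$ in probability.*

*Proof.* **Part I: a counting identity.** Let $\mathcal S$ be a random set, jointly stationary with $g$. Translation by $p/\mu$ shows that the expected number of solutions $x\in\mathcal S$ of $\mu x-Dg(x)=p$ does not depend on $p$. Integrating over $p$ in a unit cube and using the area formula gives

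$$\mathbb E\#\{x\in\mathcal S:Df(x)=0\}=\mu^{-n}\,\mathbb E\big[|\det D^2f(0)|;\,0\in\mathcal S\big].$$

By Lemma 3.1, each point of $\mathcal M(t)$ is a contact point with $Df=0$ and $D^2f\ge0$. Conversely, such a point $x$ belongs to $\mathcal M(t)$ if $D^2f(x)>0$ and $v(t,x')-g(x')=o(|x'-x|^2)$. The last condition holds at almost every contact point, by Alexandrov's theorem and the Lebesgue density theorem. Applying the identity to these two stationary sets, we obtain

$$\mathbb EM(t)=\mu^{-n}\,\mathbb E\big[\det D^2f(0);\ D^2f(0)>0,\ v(t,0)=g(0)\big]. \tag{6}$$

At $t=0$ this proves the claim about $M(0)$.

**Part II: the mean strength of the sinks.** Put

$$m(t)=\mathbb Ev(t,0),\qquad S(t)=\mathbb E[\Delta f(0);\,v(t,0)=g(0)].$$

Taking expectations in (4) gives $m'=S-n\mu$. The function $S$ is nonincreasing, since the contact set shrinks and $\Delta f\ge0$ on it.

For fixed $0<|s|\le1/2$, Proposition 3.5(a) and (2) give

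$$h\,[m(t+st_*)-m(t)]=\log\Big(1+e^{-\lambda t}\int_0^se^{-\lambda t_*\sigma}\,d\sigma\Big)+o(1)=se^{-\lambda t}+O(s^2)+o(1).$$

Since $e^{-\lambda t}+\lambda t_*=1$ and $n\mu h\sim\lambda$, it follows that

$$\frac hs\int_t^{t+st_*}S=1+O(|s|)+o(1).$$

Use both signs of $s$ and the monotonicity of $S$, and let $s\to0$. This yields

$$S(t)\sim1/(ht_*). \tag{7}$$

**Part III: the Hessian at a contact point.** Fix small $0<\delta'<\delta$. Lemma 3.2 and Proposition 3.5(a) give

$$\mathbb P\big(v(t,0)<(1-\delta')h\big)\le Ce^{-ch^4}.$$

We also have $\mathbb P(g(0)>(1+\delta)h)\le e^{-(1+\delta)^2h^2/2}$. By independence,

$$\mathbb P\big(g(0)\ge(1-\delta')h,\ \|Z(0)\|>\delta h\big)\le Ce^{-(1-\delta')^2h^2/2-c_0\delta^2h^2},$$

with $c_0>0$ independent of $\delta$ and $\delta'$.

Choose $\delta'$ small compared with $c_0\delta^2$, and recall that $D^2f=(\mu+g)I-Z$. On the contact event we then have $D^2f(0)=h(I+O(\delta))$, except with probability $Ce^{-(1+c)h^2/2}$. By Hölder's inequality, the exceptional event contributes $o(S(t))$ both to $S(t)$ and to the expectation in (6), because $S(t)=e^{-h^2/2}h^{O(1)}$.

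Outside that event, $\det D^2f=(1+O(\delta))h^{n-1}\Delta f/n$. Letting $\delta\to0$ and using (7),

$$\mathbb EM(t)\sim\frac{h^{n-1}S(t)}{n\mu^n}\sim\frac{\ell^{n-2}}{n\mu^nt_*}=\frac{(\ell/\mu)^{n-1}}{1-e^{-\lambda t}}.$$

The relative speed of $t$ and $\mu$ was arbitrary, and $M(t)\downarrow M(\infty)$. The formula for $\mathbb EM(\infty)$ follows.

**Part IV: divergence in probability.** Choose $t\ge1/\mu$ so large that $\mathbb P(M(t)\ne M(\infty))\le\mu$. Take $\varepsilon=\max\{d(t)^{1/(2n)},1/h\}$ and fix $\Lambda$. By Proposition 3.3, the number of good peaks with mark above $1$ in $B(0,\Lambda N_h^{-1/n})$ is asymptotically Poisson, with mean proportional to $\Lambda^n$.

Apply Lemma 3.4 to these peaks with $y=0$. The term $h\mu R|x_0|$ is $O(N_h^{-2/n}/T_h)=o(1)$. The balls $B(x_0,R)$ are disjoint, so the expected sum of the means of $w_+$ over them is $O(d(t)\varepsilon^{-n})=o(1)$. Hence, with probability tending to one, each ball contains a point of $\mathcal M(t)$. Let $\Lambda\to\infty$. □

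*Remark 3.1.* After scaling, the cost $\frac12|x|^2-\eta g(x/r)$ corresponds to $\mu=r^2/\eta$. Take $\eta=r^{3/2}$ and let $r\to0$. The noise and its gradient tend to zero locally uniformly, yet the number of permanent minima tends to infinity in probability.

*Remark 3.2.* Identity (6) and the relation $m'=S-n\mu$ use only stationarity. Let $g$ be any stationary $C^2$ noise, Gaussian or not, with $|g|\le1$ and $\|D^2g\|\le\Lambda$. Then $S(t)\le n\mu+2/t$, and the arithmetic–geometric mean inequality gives

$$\mathbb EM(t)\le(1+\Lambda/\mu)^{n-1}\big(1+2/(n\mu t)\big).$$

**THEOREM 3.7** (Pure noise). *Let $n\ge2$, $L=\infty$ and $\mu=0$, and assume (G1)–(G3). As $t\to\infty$, the density $\rho(t)$ of $\mathcal M(t)$ satisfies*

$$\rho(t)\sim\frac{\log t}{4\pi t}\quad(n=2),\qquad\rho(t)\sim\frac{(2\log t)^{(n-2)/2}}{c_nt}\quad(n\ge3).$$

*If $T_h=t$, the symmetric difference between $\mathcal M(t)$ and the set of minima of $f$ with value below $-h$ has density $o(\rho(t))$.*

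*Proof.* Peaks with positive mark have density asymptotic to $N_h=1/(\kappa_ht)$, and $h^2\sim2\log t$. Fix $0<\delta<1/2$. Peaks with mark in $[-2\delta,\delta]$ have density $O(\delta N_h)$. It therefore suffices to prove that, up to density $o(N_h)$, higher peaks survive and lower peaks do not.

**Part I: marks above $\delta$.** Take $\varepsilon=\max\{d(t)^{1/(2n)},1/h\}$. Suppose that a good peak with mark above $\delta$ does not survive. By Lemma 3.4, the integral of $w_+$ over its ball of radius $R$ is at least $c\delta R^n$. These balls are disjoint, so such peaks have density at most $Cd(t)/(\delta R^n)=o(N_h)$. Proposition 3.3(i) disposes of the peaks that are not good.

**Part II: marks below $-2\delta$.** These peaks are far more numerous, so we need a strong tail bound conditional on the presence of a peak. Set

$$H(g)=h\big(\mathbf E_0v((1-\delta)t,X_{\delta t})-h\big).$$

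This is convex in $g$, and $H\le h(v(t,0)-h)$. By Proposition 3.5(a) and (2), $H$ converges in $L^1$ to $\log(1-\delta)\in(-2\delta,0)$.

Let $\beta(x)$ be the vector of regression coefficients of $g(x)$ on $J(0)$. It is bounded and is $o(1/\log|x|)$ at infinity. The field conditioned on $J(0)=j$ can be realized as

$$g_j=g+\langle\beta,\,j-J(0)\rangle.$$

Let $\tau$ wait for time $\delta t$ and then stop optimally for $g$. Using the same rule for $g_j$ gives

$$H(g_j)\ge H(g)-h\,|j-J(0)|\,\mathbf E_0|\beta(X_\tau)|.$$

After averaging over the noise, stationarity makes $X_\tau-X_{\delta t}$ independent of $X_{\delta t}$. Splitting at radius $t^{1/4}$, we obtain

$$\mathbb E\mathbf E_0|\beta(X_\tau)|\le\sup_z\mathbf E_z|\beta(X_{\delta t})|\le Ct^{-n/4}+o(1/\log t)=o(h^{-2}).$$

Thus for each fixed $\Lambda$ there are numbers $\eta_t\to0$ such that

$$\mathbb P(H(g_j)\le-2\delta)\le\eta_t\qquad\text{whenever }|j|\le\Lambda h.$$

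Since $\mathbb P(H(g)\le0)\to1$, there is also a $j_0$ with $|j_0|\le\Lambda h$ and $\mathbb P(H(g_{j_0})\le0)\ge1/2$. For $a\ge2\delta$, apply Lemma 3.2 on the segment from $(j_0,0)$ to $(j,-a)$, at the point whose second coordinate is $-2\delta$. For $|j|\le\Lambda h$ this yields

$$\mathbb P(H(g_j)\le-a)\le\Phi\Big(\frac a{2\delta}\Phi^{-1}(\eta_t)\Big)\le e^{-\omega_ta^2},\qquad\omega_t\to\infty.$$

A peak at the origin with mark $-a$ can survive only if $H\le-a$. We now use the Kac–Rice formula (13) and Proposition 3.3(i). The surviving peaks with mark below $-2\delta$ have density at most

$$CN_h\int_{2\delta}^\infty e^{a-\omega_ta^2}\,da+Ce^{-c\Lambda^2h^2}.$$

The second term accounts for jets larger than $\Lambda h$, and its constant $c$ is independent of $\Lambda$. Both terms are $o(N_h)$ when $\Lambda$ is large. □

*Remark 3.3.* For $K(x)=e^{-|x|^2/2}$, the heat equation only rescales the law of the noise, and leaves minima at density $\rho(0)(1+4t)^{-n/2}$. For this noise, (1) is slower by a logarithm in the plane and by a power of $t$ in higher dimensions.

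**THEOREM 3.8** (Time to unimodality). *Let $n\ge2$ and $\mu=0$, and assume (G1)–(G3) uniformly as $L\to\infty$. Put $t_k=\inf\{t:M(t)\le k\}$ and*

$$T(L)=\frac{L^2\log L}{2\pi}\quad(n=2),\qquad T(L)=\frac{L^n(2n\log L)^{(n-2)/2}}{c_n}\quad(n\ge3).$$

*Then $t_k/T(L)$ converges in law to $\Theta(a_{k+1})$, jointly for $k\ge1$. If $n=2$, then*

$$\Theta(a_{k+1})=\sum_{j>k}\frac{E_j}{j(j-1)} \tag{8}$$

*with independent standard exponential variables $E_j$. In particular, for $n=2$ and $s>0$,*

$$\mathbb P\big(t_1\le sT(L)\big)\to\prod_{j\ge1}(1-e^{-2js})^3.$$

*Proof.* Let $N_hL^n=1$, so that $T_h\sim T(L)$, and use the coupling of Proposition 3.5(b). Write $w(s,\cdot)=h(v(sT_h,\cdot)-h)$ and fix $0<\delta<s$.

Since $T_h/L^2\to\infty$, the heat kernel at time $\delta T_h$ is at most $CL^{-n}$. Waiting for this time before stopping gives

$$\min_xw(s,x)\ge y_*(s-\delta)-C\operatorname{avg}|w(s-\delta,\cdot)-y_*(s-\delta)|.$$

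The last term tends to zero in probability. Almost surely $y_*(s)$ is not one of the $a_i$. Letting $\delta\to0$, we see that with probability tending to one, no peak with mark below $y_*(s)$ survives at time $sT_h$.

Conversely, apply Lemma 3.4 with $y=y_*(s)$. Take $A$ large, and let $\varepsilon\to0$ so slowly that $\varepsilon^{-n}\operatorname{avg}|w(s,\cdot)-y_*(s)|\to0$ in probability. Then, with probability tending to one, all peaks with mark above $y_*(s)$ survive. Hence

$$M(sT_h)\to\#\{i:a_i>y_*(s)\}\quad\text{in probability}.$$

Since $M$ is nonincreasing, $t_k/T_h\to\Theta(a_{k+1})$ in probability.

Now let $n=2$. We use twice the following elementary fact. If $\Sigma_j$ are the partial sums of independent standard exponentials, then the variables $j\log(\Sigma_{j+1}/\Sigma_j)$ are again independent standard exponentials.

The points $e^{-a_j}$ form such a sequence of partial sums, so the variables $j(a_j-a_{j+1})$ are independent standard exponentials. Their partial sums are $\Sigma_j=\sum_{i\le j}(a_i-a_{j+1})$. On $[a_{j+1},a_j]$, the denominator in $\Theta$ decreases from $\Sigma_j$ to $\Sigma_{j-1}$ with slope $-j$. Therefore

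$$\Theta(a_j)-\Theta(a_{j+1})=\frac1j\log\frac{\Sigma_j}{\Sigma_{j-1}},\qquad j\ge2,$$

and the same fact gives (8).

These are the holding times of Kingman's coalescent [14], with each pair merging at rate two. Its absorption time has distribution function $\sum_{i\ge0}(-1)^i(2i+1)e^{-i(i+1)s}$ [25]. Jacobi's identity turns this series into the stated product. □

## 4. An Approximate Solution of the Smoothing Problem

We first solve the problem over a time window of order $T_h$, starting from a constant. We then show that the evolution forgets the error in its starting value.

### 4.1. DERIVATIONS

In this section $\varepsilon=1/h$. Write $Y_\sigma=X_{\sigma T_h}$ and $q=n\mu hT_h$, and define

$$U(\theta,b;x)=\sup_{\tau\le\theta}\mathbf E_x\big[G(Y_\tau)\mathbf 1_{\tau<\theta}+b\,\mathbf 1_{\tau=\theta}-q\tau\big]. \tag{9}$$

By dynamic programming, $h(v(t'+\theta T_h,x)-h)$ is given by the same expression with $b$ replaced by $h(v(t',Y_\theta)-h)$.

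For $r<R$, let $\psi_r\ge0$ be the radial $C^{1,1}$ function that vanishes outside $B_R=B(0,R)$ and satisfies

$$-\Delta\psi_r=\frac{\mathbf 1_{B_r}}{|B_r|}-\frac{\mathbf 1_{B_R}}{|B_R|}.$$

For $0<a\le A+\log h$, define the **corrector**

$$W_a=\kappa_h\varphi(a)\psi_{r(a)},\qquad
r(a)=\begin{cases}h^{-2},&n=2,\\ h^{-1}\sqrt{2a(n-2)/n},&n\ge3.\end{cases}$$

Put $W_a=0$ for $a\le0$. The following properties hold uniformly.

- (W1) $0\le W_a\le C\log h$ and $|\partial_aW_a|\le C$.
- (W2) $W_a(x)\ge a-\frac12h^2|x|^2-o(1)$ for $|x|\le h^{-1}\log h$.
- (W3) If $a>0$, then $W_a(x)=a-\frac12h^2|x|^2+o(1)$ for $|x|\le r(a)$.

To check these for $n=2$, note that $\psi_r=\frac1{2\pi}\log(R/\max\{|x|,r\})+O(1)$ on $B_R$, and that $\log R=h^2/4+O(\log h)$. Hence $\kappa_h\psi_r=1+O(h^{-2}\log h)$ for $|x|\le h^{-1}\log h$.

For $n\ge3$, put $z=hx$ and $z_a=hr(a)$. The constant $c_n$ is chosen so that the Newtonian potential of the mass $\kappa_h\varphi(a)$, spread uniformly on $B_{r(a)}$, equals

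$$a-\tfrac12|z|^2\quad(|z|\le z_a),\qquad\frac{z_a^n}{n-2}|z|^{2-n}\quad(|z|\ge z_a).$$

The outer branch is convex in $|z|$ and tangent to the parabola, so it lies above it. Both branches have $a$-derivative in $[0,1]$. The potential of the compensating mass on $B_R$ is $o(1)$, as is its $a$-derivative. This proves (W1)–(W3).

Let $x_i$ be the good peaks, and let $\hat a_i$ be their marks. Given a $C^1$ function $y:[0,\theta]\to[-A,\infty)$ with $y(0)=b$, set

$$V(s,x)=y(s)+\sum_iW_{\hat a_i-y(s)}(x-x_i),$$

$$F(s,x)=\frac1{N_h|B_R|}\sum_i\varphi(\hat a_i-y(s))\mathbf 1_{B_R}(x-x_i).$$

Let $\chi$ be the indicator of $\bigcup_iB(x_i,R)$. Let $\mathcal C$ be the closure of the set of $(s,x)$ such that $\hat a_i>y(s)$ and $|x-x_i|\le r(\hat a_i-y(s))$ for some $i$. Let $\tau^*$ be the first time at which $(\theta-\sigma,Y_\sigma)\in\mathcal C$, capped at $\theta$. Denote its payoff in (9) by $U^*$.

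**LEMMA 4.1.** *Suppose that $\theta$ and $|y'|$ are bounded by a fixed constant. Then $|U-y(\theta)|$ and $|U^*-y(\theta)|$ are both at most*

$$o(1)+\mathbf E_x\Big[\sup_{\sigma\le\theta}\mathcal R(Y_\sigma)+C\log h\Big(\chi(Y_0)+\chi(Y_\theta)+\int_0^\theta\chi(Y_\sigma)\,d\sigma\Big)+\sup_{\tau\le\theta}|I(\tau)|\Big],$$

*where*

$$I(\tau)=\int_0^\tau\big[F(\theta-\sigma,Y_\sigma)-y'(\theta-\sigma)-q\big]\,d\sigma.$$

*Proof.* By (5), (W2) and (W3), we have $G\le V+\mathcal R+o(1)$ everywhere, and $G=V+o(1)$ on $\mathcal C$. By (W1), $|V-y|\le C\chi\log h$ and $|\partial_sV-y'|\le C\chi$. Since $T_h\kappa_h=1/N_h$, we also have $T_h\Delta V\le F$, with equality off $\mathcal C$.

Apply Dynkin's formula to $V(\theta-\sigma,Y_\sigma)$. This is justified by mollification, since $V$ is Lipschitz in time and $C^{1,1}$ in space. For every stopping time $\tau\le\theta$ it gives

$$\mathbf E_x[V(\theta-\tau,Y_\tau)-q\tau]\le V(\theta,x)+\mathbf E_xI(\tau)+C\,\mathbf E_x\int_0^\theta\chi(Y_\sigma)\,d\sigma.$$

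For $\tau=\tau^*$ the reverse inequality holds, with the sign of the last term changed. The comparisons between $V$ and $G$, and between $V(0,\cdot)$ and $b$, now bound $U$ from above and $U^*$ from below. Finally, $U^*\le U$. □

### 4.2. APPLICATION TO GAUSSIAN NOISE

**PROPOSITION 4.2.** *Let $h\to\infty$, with $\theta$, $|b|$ and $q$ bounded.*

*(a) Suppose that $N_hL^n\to\infty$. Let $y$ solve $y'=e^{-y}-q$ with $y(0)=b$, so that*

$$e^{y(\theta)}=e^{b-q\theta}+\int_0^\theta e^{-q\sigma}\,d\sigma. \tag{10}$$

*Then $\mathbb E|U(\theta,b;0)-y(\theta)|\to0$, and the same holds for $U^*$.*

*(b) Suppose that $N_hL^n=1$ and $q=0$. Let $y$ solve $y'=\sum\varphi(a-y)$ with $y(0)=b$, where the sum runs over the marks $a$ of all peaks. Then $\operatorname{avg}|U(\theta,b;\cdot)-y(\theta)|\to0$ in probability.*

*Proof.* Fix $A$ so that $y\ge-A$. We have $\mathbb E\chi\le Ch^{-n}$. Together with Proposition 3.3(iv), this shows that all the terms in Lemma 4.1 except the last tend to zero in mean.

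The function $I$ is the difference of a nondecreasing function and a uniformly Lipschitz one. By passing to a fine grid of times, it suffices to show that $I(\tau)\to0$ in mean square for deterministic $\tau$.

We use two estimates. The heat kernel on $\Omega_L$ at time $s$ is at most $L^{-n}+Cs^{-n/2}$. Moreover,

$$e_h(\sigma):=N_h^{-1}\min\{R^{-n},(\sigma T_h)^{-n/2}\}\quad\text{satisfies}\quad\int_0^\theta e_h(\sigma)\,d\sigma\to0. \tag{11}$$

Indeed, the integral is $O(\kappa_hR^{2-n})$ if $n\ge3$. If $n=2$, then $T_h/R^2=h^4/(8\pi)$, and the integral is $O(h^{-2}\log h)$.

(a) Proposition 3.3(i) gives $\mathbb EF(s,x)=e^{-y(s)}+o(1)=y'(s)+q+o(1)$. Separate the diagonal terms in the product of two sums, and apply Proposition 3.3(ii) to the others. This gives

$$\mathbb EF(s,x)F(s',x')\le e^{-y(s)-y(s')}+o(1)+\frac C{N_hR^n}\mathbf 1_{|x-x'|\le2R}.$$

Put $x=Y_\sigma$ and $x'=Y_{\sigma'}$. The last term has mean at most $Ce_h(|\sigma-\sigma'|)+C/(N_hL^n)$. Integrating and using (11), we obtain $\mathbb E\mathbf E_0I(\tau)^2\to0$.

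(b) By Proposition 3.3, outside an event of arbitrarily small probability, all peaks with mark above $-A$ are good, and their number and marks are bounded by a constant. Fix such a realization and start $Y$ uniformly on the torus. The spatial mean of $F(s,\cdot)$ is exactly $y'(s)$. The heat kernel bound and $F\le C/(N_hR^n)$ give

$$\mathbf E\,F(s,Y_\sigma)F(s',Y_{\sigma'})\le y'(s)y'(s')+Ce_h(|\sigma-\sigma'|).$$

Again (11) gives $\mathbf EI(\tau)^2\to0$. □

### 4.3. PROOF OF PROPOSITION 3.5

*Proof of (a).* **Part I: an upper tail bound.** Put $w=h(v(t,0)-h)$, and note that $q=(1+o(1))\lambda t_*\le1+o(1)$. Divide $[0,t]$ into windows of length $T_h$, numbered from $j=0$. Stopping in window $j$ costs at least $qj$. Proposition 3.3(iv) therefore gives

$$\mathbb E(w-p)_+\le Ce^{-p}\sum_{0\le j\le t/T_h}e^{-qj}\le Ce^{-p}\qquad(p\ge0). \tag{12}$$

The sum is bounded because $\int_0^{t/T_h}e^{-q\sigma}\,d\sigma\to1$.

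**Part II: choice of a window.** Fix $0<\alpha<1/2$ and put

$$t'=\max\{\alpha t,\ t-t_*/\alpha\},\quad\theta=\frac{t-t'}{t_*},\quad h'=h(\mu,t'),\quad b=h(h'-h).$$

Then $\theta\le1/\alpha$. By (2),

$$e^b=t_*^{-1}\int_0^{t'}e^{-\lambda s}\,ds+o(1),$$

and the main term lies in $[\alpha,1]$. So $b$ is bounded, and (10) gives $y(\theta)=o(1)$. We also have

$$e^{b-q\theta}=t_*^{-1}\int_{t-t'}^te^{-\lambda s}\,ds+o(1)\le\alpha+o(1).$$

If $t'=\alpha t$, this inequality holds because the integrand is nonincreasing. Otherwise the ratio is at most $e^{-\lambda(t-t')}\le t_*/(t-t')=\alpha$.

For each fixed $p\ge0$, Proposition 4.2(a) now gives

$$\mathbb E|U^*|\to0,\qquad\mathbb E\,U(\theta,b+p;0)_+\le\alpha(e^p-1)+o(1).$$

Here $U^*$ and $\tau^*$ correspond to the terminal value $b$. The true terminal value in (9) is $b+\xi$, where

$$\xi=h\big(v(t',Y_\theta)-h'\big).$$

By stationarity, $\xi$ has the law of $h(v(t',0)-h')$. Note also that $h/h'\to1$.

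**Part III: the upper bound.** We have $w\le U(\theta,b+p;0)+\mathbf E_0(\xi-p)_+$. Applying (12) at time $t'$,

$$\limsup\mathbb Ew_+\le\alpha e^p+Ce^{-p},$$

with $C$ independent of $\alpha$ and $p$. Take $e^p=\alpha^{-1/2}$ and let $\alpha\to0$. This proves that $\mathbb Ew_+\to0$.

**Part IV: contraction of the error.** Use the rule $\tau^*$ with terminal value $b+1$. This gives

$$\mathbf P_0(\tau^*=\theta)\le U(\theta,b+1;0)-U^*,$$

so eventually $\mathbb E\mathbf P_0(\tau^*=\theta)\le2\alpha$. Using the same rule with the true terminal value gives

$$w\ge U^*-\mathbf E_0[\xi_-;\,\tau^*=\theta].$$

By the Cauchy–Schwarz inequality and Lemma 3.2,

$$\mathbb Ew_-\le C\sqrt\alpha\,d(t')+o(1),$$

with an absolute constant $C$. Fix $\alpha$ so that $C\sqrt\alpha\le1/2$. Together with Part III, this shows that for every $\eta>0$ there is a $t_0$ such that

$$d(t)\le\tfrac12d(t')+\eta\qquad\text{whenever }t,\ 1/\mu,\ N_hL^n\ge t_0.$$

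Iterate with $\mu$ and $L$ fixed. On a torus $N_hL^n$ only increases. For large $t_0$, each step reduces the time by at least $1$ and by a factor of at most $1/\alpha$. The iteration therefore ends in $[\alpha t_0,t_0)$, after a number of steps that tends to infinity with $t$.

On that interval $d$ is bounded uniformly in $\mu\le1/t_0$ and in $L$, because $g(0)\le v\le\mathbf E_0\sup_{s\le t_0}g(X_s)$. Hence $\limsup d(t)\le2\eta$. □

*Proof of (b).* Write $w(s,\cdot)=h(v(sT_h,\cdot)-h)$, and fix $0<\alpha<s$. The level $h'$ at time $\alpha T_h$ satisfies $h(h'-h)\to\log\alpha$ and $N_{h'}L^n\to1/\alpha$. Since (a) is a joint limit,

$$\lim_{\alpha\to0}\limsup_{L\to\infty}\mathbb E|w(\alpha,0)-\log\alpha|=0.$$

Dynamic programming gives

$$\operatorname{avg}|w(s,\cdot)-U(s-\alpha,\log\alpha;\cdot)|\le\operatorname{avg}|w(\alpha,\cdot)-\log\alpha|.$$

Now use Proposition 4.2(b) and the continuous dependence of its differential equation on the marks. On the event $\log\alpha<a_1$, the function $U(s-\alpha,\log\alpha;\cdot)$ converges in spatial mean, in probability, to the constant $y_*(s-\alpha+\Theta(\log\alpha))$. Letting $\alpha\to0$ completes the proof. □

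## 5. Conclusion

For Gaussian noise satisfying (G1)–(G3) in dimension $n\ge2$, we have found the asymptotic rate at which (1) removes local minima. On pure noise the method removes them, asymptotically, in order of depth, shallowest first. On a large torus it needs a time proportional to the volume, up to a logarithmic factor, to leave only the global minimum. On a wide noisy paraboloid it stalls, and the expected number of permanent minima is of order $\mu^{-(n-1)}$ up to a logarithmic factor.

The dimension is fixed throughout. The case $n=1$ is not covered, because the averaging estimate (11) has no analogue there. Exact asymptotics for non-Gaussian noise, and for the convexifying equation of [26], are not addressed.

## Appendix A. High Peaks of Gaussian Fields

### A.1. CONDITIONING ON JETS

Almost surely all critical points of $g$ are nondegenerate. We use the weighted Kac–Rice formula [2, Chapter 6]. Let $x_1,\dots,x_k$ be points with jointly nondegenerate jets. The intensity there of $k$-tuples of peaks having a given measurable property $\mathcal P$ is

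$$p(0)\,\mathbb E\Big[\mathbf 1_{\mathcal P}\prod_i|\det D^2g(x_i)|\,\mathbf 1_{D^2g(x_i)<0}\ \Big|\ Dg(x_1)=\dots=Dg(x_k)=0\Big], \tag{13}$$

where $p$ is the joint density of the gradients.

Note that $\log R\sim h^2/(2n)$. By (G3), jets at distance at least $e^{\gamma h^2}$ have cross-covariances $o(h^{-2})$, for every fixed $\gamma>0$.

**LEMMA A.1.** *Fix $k$ and $C_0$. Let $x_1,\dots,x_k$ be at mutual distances at least $4R$. Condition on values of their jets such that $|G(x_i)|$, $|Dg(x_i)|$ and $\|Z(x_i)\|$ are at most $C_0$. With probability tending to one, uniformly, each $x_i$ lies within $2|Dg(x_i)|/h$ of a regular peak.*

*Proof.* Take $x_1=0$, and let $g'$ be an unconditioned copy of $g$. The prescribed jet at $0$ is $h(1,0,-I)+O(1)$, and $\langle\beta(x),(1,0,-I)\rangle=K(x)$. With probability tending to one, Gaussian regression therefore represents the conditioned field on $B(0,3R)$ as

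$$g=hK+g'+\langle\beta,j'\rangle+o(1/h),\qquad|j'|\le\log h.$$

The error, measured in $C^2$, accounts for the other conditioning points. It is a product of cross-covariances $o(h^{-2})$ and jets $O(h)$. We may also assume that $\|g'\|_{C^2(B_1)}\le\log h$. We consider three ranges of $|x|$.

Choose $\delta\in(0,1)$ such that $D^2K\le-\frac34I$ on $B_\delta$. There $D^2g\le-\frac h2I$. Thus $g$ has a unique peak $x_0$ in $B_\delta$, with $|x_0|\le2|Dg(0)|/h$ and bounded mark. On its core, $D^2g=-hI+O(\log h)$. On the rest of $B_\delta$, we have $G\le C-\frac14\log^2h<-A$.

For $\delta\le|x|\le e^{\gamma h^2}$, condition (G2) gives $K\le1-c$. Use the Gaussian tail bound for the supremum over a unit cube, and take a union bound. If $\gamma$ is small, then $g'\le ch/2$ throughout this range with probability tending to one. Hence $G<-A$ there.

For $e^{\gamma h^2}\le|x|\le3R$, we have $g=g'+o(1/h)$. By (14) below, the probability that $h(g'-h)$ exceeds $-A-1$ somewhere in $B(0,3R)$ is at most $CN_hR^n\to0$. The proof of (14) does not use the present lemma. □

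### A.2. PROOF OF PROPOSITION 3.3

(i) By (13), with $y=h+a/h$, the intensity of peaks with mark $a$ is

$$h^{-1}(2\pi)^{-(n+1)/2}e^{-y^2/2}\,\mathbb E[\det(yI-Z);\,Z<yI].$$

The expectation is at most $C(1+|y|)^n$, and it is asymptotic to $y^n$ as $y\to\infty$. Since $y^2/2=h^2/2+a+a^2/(2h^2)$, both intensity estimates follow. The claim about peaks that are not good follows from (13), Lemma A.1 and dominated convergence.

(ii) Good peaks are $2R$-separated and have jets $O(h)$. At any $k$ such locations, the covariance matrix of the jets differs from its block diagonal by $o(h^{-2})$. For jets of size $O(h)$, the joint density is therefore $1+o(1)$ times the product of the marginal densities. By (13), the intensity of $k$-tuples of good peaks is at most

$$(1+o(1))\prod_{i\le k}N_he^{-a^{(i)}},$$

where $a^{(1)},\dots,a^{(k)}$ are their marks.

(iii) For bounded marks above $-A$ and $4R$-separated locations, Lemma A.1 shows that the last bound is an asymptotic equality. The remaining locations have vanishing relative volume, since $N_hR^n\to0$. Hence the factorial moment measures of the marks of good peaks converge to those of the Poisson process on $(-A,\infty)$. This implies convergence in law. By (i), with probability tending to one there are no other peaks with mark above $-A$. Since $A$ is arbitrary, the claim follows.

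(iv) Let $Q$ be the cube of side $1/h$ centered at the origin. Put $\zeta=\|g-g(0)K\|_{C^1(B_1)}$. This variable is independent of $g(0)$ and has uniformly Gaussian tails. Since $0<K\le1$ on $Q$,

$$\sup_QG\le\max\{G(0),-h^2\}+C\zeta.$$

The density of $G(0)$ at $a$ is at most $Ch^{-n}N_he^{-a}$. Moreover,

$$\int e^{-a}\,\mathbb E(a+C\zeta-b)_+\,da=e^{-b}\,\mathbb Ee^{C\zeta}.$$

The event $G(0)<-h^2$ contributes at most $Ce^{-h^2-b}$ to the mean of $\sup_Q(G-b)_+$. Thus

$$\mathbb E\sup_Q(G-b)_+\le Ch^{-n}N_he^{-b}. \tag{14}$$

Now condition on $G(0)=a$, with $a$ fixed. By Lemma A.1, with probability tending to one $Q$ lies in the core of a regular peak. Either this peak is good, or $G\le-A$ on its core. In both cases $\mathcal R=0$ on $Q$. Dominated convergence in the preceding calculation gives

$$\mathbb E\sup_Q\mathcal R=o(h^{-n}N_h). \tag{15}$$

For $t\ge2r^2$, the $r$-neighborhood of a Brownian path of duration $t$ has expected volume at most $Ctr^{n-2}$ if $n\ge3$, and at most $Ct/\log(t/r^2)$ if $n=2$ [24]. Up to time $T_h$, the path therefore meets on average at most $Ch^n\kappa_hT_h=Ch^n/N_h$ cubes of a grid of mesh $1/h$. On a torus we apply this after lifting to $\mathbb R^n$. The path is independent of the noise, so summing (14) and (15) over these cubes proves (iv). □
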